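# One Neuron per Example: The Overparameterization Needed for the PL Condition on Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast rates for nonconvex stochastic gradient descent (SGD), such as those of Li & Liu (2022), assume that the empirical risk of *every* sample of size $n$ satisfies the Polyak–Łojasiewicz (PL) condition on one fixed ball. We ask how large a model must be for this to hold. For inputs in $\mathbb R^p$, the answer is of order $np$ parameters. We first show that an analytic model that can fit any $n$ inputs needs at least $(p+1)\lfloor n/2\rfloor$ parameters, however small the ball and the label noise are. We then prove that a two-layer GELU network of width $n+O(p\log^2 n)$ satisfies the assumption around almost every parameter, because its tangent kernel is nonsingular on all datasets at once. The best earlier bound we know needs width of order $np$. Finally, we show that the leading constant, one neuron per example, is asymptotically optimal.

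## 1. Introduction

The PL condition is a standard route to fast rates in nonconvex learning (Karimi et al., 2016). Optimization theory needs it for one training set. Generalization theory often asks for more. In their analysis of SGD with heavy-tailed noise, Li & Liu (2022, Assumption 2.12) fix a ball of parameters and require the condition on that ball for every sample. The constant may depend on the sample in any way.

Their Remark 2.13 supports this assumption with the local PL property of wide networks (Liu et al., 2022). That property is proved with the data fixed before the weights are drawn. The assumption reverses the order, so the data may depend on the weights. This raises a question that does not seem to have been asked:

*How overparameterized must a model be to satisfy the PL condition on every sample?*

Write $d$ for the number of parameters and $p$ for the input dimension. We prove the following.

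(1.) A model that can fit any $n$ inputs needs $d\ge(p+1)\lfloor n/2\rfloor$. For $p\ge3$, tanh networks of any depth and widths violate the assumption on every ball once $n\ge 2d/(p+1)+2$.

(2.) A two-layer GELU network of width $m\ge n+17p\log^2(2n)$ satisfies the assumption on a ball around almost every parameter, for all inputs and labels.

(3.) For these networks the transition occurs at $n=(1+o(1))m=(1+o(1))d/p$, when $p\to\infty$ and $p\log^2m=o(m)$. Its order is unchanged if the assumption is only required almost surely.

Section 1.1 discusses earlier work, and Section 2 fixes the setting. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

### 1.1. Related Work

**PL Condition and Loss Landscapes.** Karimi et al. (2026) survey the condition, and Boumal et al. (2026) describe the structure of a single smooth PL function. Christof (2021) and Ding et al. (2022) construct non-optimal stationary points of networks, using special weights or unrestricted labels. Our negative results hold in every ball, with labels arbitrarily close to the model's predictions.

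**Tangent Kernels.** For one random or generic dataset, about $n$ parameters make the tangent kernel nonsingular, up to logarithmic factors (Montanari & Zhong, 2022; Bombari et al., 2022; Madden & Thrampoulidis, 2024). The closest result covering all datasets is the finite witness theorem of Amir et al. (2023). It shows that $2n(p+1)+1$ generic analytic non-polynomial neurons separate signed measures with $n$ atoms. It extracts one constraint from each neuron, and so uses order $np^2$ parameters.

**Regular Maps and Robustness.** A map sending any $k$ distinct points to independent vectors is called $k$-regular. Boltyansky et al. (1960) and Chisholm (1979) bound the dimension of its target, and our lower bounds build on their work. The scale $np$ also appears in the law of robustness of Bubeck & Sellke (2021), which concerns Lipschitz interpolation and rests on isoperimetry.

## 2. Preliminaries

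### 2.1. Notations

A model is a real-analytic function $h:\mathbb R^d\times\mathbb R^p\to\mathbb R$. For a sample $S=((x_i,y_i))_{i\le n}\in\mathcal Z^n$, let
$$F_S(\mathbf w)=\frac1{2n}\sum_{i=1}^n\big(h(\mathbf w;x_i)-y_i\big)^2 .$$
The parameter set $\mathcal W=B(\mathbf w_0,R)$ is a closed ball with $R>0$. Gradients are taken in $\mathbf w$, and $\log$ is the natural logarithm. We write $\bar x=(x,1)$ and $\bar p=p+1$.

### 2.2. Models

**Definition 2.1.** The model is *$n$-flexible* if, for any $n$ distinct inputs, the set $\{(h(\mathbf w;x_i))_{i\le n}:\mathbf w\in\mathbb R^d\}$ has positive Lebesgue measure. A parameter $\mathbf w$ is *$n$-regular* if $\nabla h(\mathbf w;x_1),\dots,\nabla h(\mathbf w;x_n)$ are linearly independent for any $n$ distinct inputs in $\mathbb R^p$.

Thus $n$-regularity means that the tangent kernel is nonsingular on every set of $n$ distinct inputs.

**Definition 2.2.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\sigma(t)=t\Phi(t)$. The *GELU network* of width $m$ is
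$$h(\mathbf w;x)=\sum_{j=1}^m a_j\,\sigma(\langle u_j,\bar x\rangle),\qquad \mathbf w=(a_j,u_j)_{j\le m},\qquad d=m(p+2).$$

### 2.3. Assumptions

**Assumption 2.3 (PL on Every Sample).** Each $S\in\mathcal Z^n$ admits $\mu_S>0$ with
$$F_S(\mathbf w)-\min_{\mathcal W}F_S\le(4\mu_S)^{-1}\|\nabla F_S(\mathbf w)\|^2\quad\text{for all }\mathbf w\in\mathcal W .$$

**Assumption 2.4 (Label Range).** For some closed ball $\mathcal X\subset\mathbb R^p$ of positive radius and some $\epsilon>0$, the set $\mathcal Z$ contains all $(x,y)$ with $x\in\mathcal X$ and $|y-h(\mathbf w_0;x)|\le\epsilon$.

**Remark 2.5.** Assumption 2.3 is Assumption 2.12 of Li & Liu (2022) for the squared loss. Assumption 2.4 is used only in the negative results, where $R$, $\epsilon$ and $\mathcal X$ may be arbitrarily small.

## 3. Main Results

Section 3.1 treats general models. Sections 3.2 and 3.3 locate the threshold for GELU networks.

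### 3.1. General Models

**Theorem 3.1.** *Suppose Assumption 2.4 holds, and let $n_0=2\lfloor d/(p+1)\rfloor+2$. If $h$ is $n_0$-flexible, then Assumption 2.3 fails for every $n\ge n_0$. In particular, an $n$-flexible model satisfying Assumption 2.3 has*
$$d\ge(p+1)\lfloor n/2\rfloor .$$

**Corollary 3.2.** *Let $h$ be a fully connected tanh network with biases, a linear output, at least one hidden layer, and $p\ge3$. Under Assumption 2.4, Assumption 2.3 fails for every $n\ge2\lfloor d/(p+1)\rfloor+2$.*

**Remark 3.3.** Flexibility cannot be dropped, since linear least squares satisfies Assumption 2.3 for all $d$ and $n$. For linear models, Theorem 3.1 is the bound of Boltyansky et al. (1960). The new step shows that the PL condition makes their linear dependence persist as $\mathbf w$ moves.

Theorem 3.11 of Li & Liu (2022) gives a bound of order $d/n$, and their Theorems 3.13–3.17 require $n\gtrsim d$. For these networks, the PL hypothesis already fails at a sample size smaller by a factor of order $p$.

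### 3.2. Two-Layer Networks

**Theorem 3.4.** *Let $h$ be the GELU network, with $n\ge2$ and*
$$m\ge n+17p\log^2(2n).$$
*For every $\mathbf w_0$ outside a closed Lebesgue-null set, there is $R>0$ such that*

*(a.) every $\mathbf w\in B(\mathbf w_0,R)$ is $n$-regular;*

*(b.) Assumption 2.3 holds on $B(\mathbf w_0,R)$ with $\mathcal Z=\mathbb R^p\times\mathbb R$.*

**Remark 3.5.** When $n\ge p\log^2n$, this improves the width obtained from Amir et al. (2023) by a factor of order $p$. It applies with probability one to any initialization with a density, and it allows labels with any tails. With $2n$ in place of $n$, it also shows that the single vector $\nabla F_S(\mathbf w_0)$ determines the residual measure $\sum_i(h(\mathbf w_0;x_i)-y_i)\delta_{x_i}$ of every sample.

**Remark 3.6.** A dependence among the gradients has about $n\bar p$ unknowns, and each neuron imposes $\bar p$ equations on it. The difficulty is that adversarial data can make these equations redundant. We show that redundancy is controlled by *ties* $|\langle u_j,\bar x_i\rangle|=|\langle u_j,\bar x_{i'}\rangle|$ and by concentration of the inputs in subspaces (Lemma B.4). An entropy argument shows that ties are rare for every dataset (Lemma B.2). Passing to a suitable quotient removes the concentration.

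### 3.3. Towards the Exact Threshold

**Theorem 3.7.** *Let $h$ be the GELU network, and suppose Assumption 2.4 holds.*

*(a.) If $p\ge4$, $m\ge64p\log^2(4m)$ and $n\ge(1+4/p)m+\log_2m+3$, then Assumption 2.3 fails.*

*(b.) If $m\ge p\ge6$ and $n\ge6m$, then the samples admitting no $\mu_S>0$ contain a nonempty open set.*

*(c.) If $m\le(p-1)\lfloor\log_3n\rfloor$, then no parameter is $n$-regular.*

**Remark 3.8.** Theorem 3.4 and part (a.) give the threshold $n=(1+o(1))m$ stated in the introduction. By part (b.), for $m\ge p\ge6$ and data with full support, even the almost sure version of the assumption needs $m>n/6$. By part (c.), the term $p\log^2n$ in Theorem 3.4(a.) is optimal up to one logarithm.

## 4. Conclusions

For interpolating models, the PL condition on every sample costs order $np$ parameters. Two-layer GELU networks attain this order with asymptotically one neuron per example. We give no lower bounds on $R$ or $\mu_S$: the assumption asks for none, but numerical convergence rates would need them. It also remains open whether deep networks attain the order $np$, and what the exact constant is in the almost sure version.

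## A. Preliminaries from Topology and Algebra

**Lemma A.1** (Chisholm, 1979). *Let $q$ be a power of two, and let $\alpha(k)$ count the ones in the binary expansion of $k$. A continuous $k$-regular map $\mathbb R^q\to\mathbb R^D$ has $D\ge q(k-\alpha(k))+\alpha(k)$.*

**Lemma A.2** (Fefferman, 1994). *For a fixed fully connected tanh architecture with biases, there is an open dense set of parameters within which the output function determines the parameters up to neuron permutations and sign changes.*

This covers a linear output, since composing the output with tanh is injective.

**Dimension.** The function $\Phi$ is Pfaffian, hence definable in an o-minimal structure (Wilkie, 1999). We use two facts about definable sets (van den Dries, 1998, Chapter 4). Projection and closure do not increase dimension. A family with base of dimension at most $D$ and fibers of dimension at most $D'$ has dimension at most $D+D'$.

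**Formal differentials** (Ax, 1971). Let $\mathcal M$ be the fraction field of the analytic functions on an open box in $\mathbb R^s$. Let $\mathrm d$ be the *formal* (Kähler) differential of $\mathcal M$ over $\mathbb R$. The forms $\mathrm dg_1,\dots,\mathrm dg_k$ are $\mathcal M$-linearly independent exactly when $g_1,\dots,g_k$ are algebraically independent over $\mathbb R$.

Each partial derivative $\partial$ defines a contraction with $\iota_\partial\,\mathrm dg=\partial g$, and a Lie derivative $L_\partial=\mathrm d\iota_\partial+\iota_\partial\mathrm d$. Call a form *flat* if every $L_\partial$ kills it. Flat forms that are independent over $\mathbb R$ are independent over $\mathcal M$. To see this, normalize one coefficient of a shortest relation to $1$ and apply each $L_\partial$, which forces all coefficients to be constant.

## B. Some Basic Lemmas

Under Assumption 2.4, let $\mathcal U$ be the nonempty open set of interior points $\mathbf w$ of $\mathcal W$ with $\max_{x\in\mathcal X}|h(\mathbf w;x)-h(\mathbf w_0;x)|<\epsilon$. A *relation* at $\mathbf w\in\mathcal U$ is a function $G=\sum_{i\le N}\nu_ih(\cdot\,;x_i)$ with $x_i\in\mathcal X$ and $\nabla G(\mathbf w)=0$.

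Given a relation with $N\le n$, choose positive integers $n\lambda_i$ with sum $n$. Let $S_\tau$ contain $n\lambda_i$ copies of $(x_i,\,h(\mathbf w;x_i)-\tau\nu_i/\lambda_i)$. Then $S_\tau\in\mathcal Z^n$ for small $|\tau|$. With $\Delta_i=h(\cdot\,;x_i)-h(\mathbf w;x_i)$, we have
$$F_{S_\tau}-F_{S_\tau}(\mathbf w)=\tfrac12\sum_i\lambda_i\Delta_i^2+\tau\big(G-G(\mathbf w)\big).\tag{1}$$

**Lemma B.1.** *Suppose Assumptions 2.3 and 2.4 hold, and let $G$ be a relation at $\mathbf w\in\mathcal U$ with $N\le n$.*

*(a.) The range of $\nabla^2G(\mathbf w)$ lies in the span of the $\nabla h(\mathbf w;x_i)$.*

*(b.) If $\nu_N\ne0$ and the first $N-1$ gradients are independent, then $\nabla G$ vanishes on a submanifold of codimension $N-1$ through $\mathbf w$.*

*Proof.* The point $\mathbf w$ is stationary for $F_{S_\tau}$, so it is a minimizer over $\mathcal W$. Using both signs of $\tau$ in (1) gives, for some constant $C$,
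$$|G-G(\mathbf w)|\le C\sum_i\Delta_i^2\quad\text{on }\mathcal W.\tag{2}$$
Let $J$ have rows $\nabla h(\mathbf w;x_i)^\top$. Then $2CJ^\top J\pm\nabla^2G(\mathbf w)\succeq0$. Hence $\nabla^2G(\mathbf w)$ kills $\ker J$, which proves (a.).

For (b.), consider the submanifold $\Delta_1=\dots=\Delta_{N-1}=0$. On it, (2) reads $|\nu_N\Delta_N|\le C\Delta_N^2$, so $\Delta_N=0$ near $\mathbf w$. At these points the right side of (2) vanishes to second order, so $\nabla G=0$. □

Given distinct inputs $x_1,\dots,x_N$ and $u\in\mathbb R^{\bar p}$, define the set of untied indices
$$I(u)=\{i:\ |\langle u,\bar x_i\rangle|\ne|\langle u,\bar x_{i'}\rangle|\text{ for all }i'\ne i\}.$$

**Lemma B.2 (Ties Are Rare).** *Let $n\ge2$ and $\Lambda_n=15p\log^2(2n)$. There is a set $\mathcal G_n\subseteq(\mathbb R^{\bar p})^m$, the complement of a proper algebraic subset, with the following property. For all $(u_j)\in\mathcal G_n$ and all sets of $N\le n$ distinct inputs,*
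$$\sum_{j=1}^m\frac{|I(u_j)|}{N}\ge m-\Lambda_n .$$

The use of color-disjoint spanning trees comes from the planar work of Matoušek et al. (2008). The pigeonhole argument on signs is that of Balan et al. (2006).

*Proof.* **Step 1: a forbidden pattern.** A pattern consists of $2\bar p-1$ spanning trees on a set $A$ with $2\le|A|\le n$. Each edge $ii'$ carries a neuron $j$ and a sign $\varsigma$, and different trees use disjoint sets of neurons. The pattern defines the linear equations
$$\langle u_j,\,v_i-\varsigma v_{i'}\rangle=0$$
in unknowns $v_i\in\mathbb R^{\bar p}$. Let $\mathcal G_n$ be the set where all these finitely many systems, and their subsystems, have their maximal rank. We claim that on $\mathcal G_n$, no system has a solution $v_i=\bar x_i$ with distinct $x_i$.

Root the trees at an index $1$. Let $s^l_i$ be the product of the signs on the path from $1$ to $i$ in tree $l$. Take vectors $e_1,\dots,e_{2\bar p-1}$, any $\bar p$ of which are independent. Consider the special weights with $u_j=e_l$ for each neuron $j$ of tree $l$. At these weights, tree $l$ says that $\langle e_l,v_i-s^l_iv_1\rangle=0$ for all $i$.

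Suppose first that $\bar p$ trees have the same sign vector $s$. For all weights, their subsystem has the solutions $v_i=s_iv_1$. At the special weights it has no others, so the same is true on $\mathcal G_n$.

Otherwise, consider any solution at the special weights. For each $i$, some sign $s_i$ is shared by $\bar p$ trees, so $v_i=s_iv_1$. At least $\bar p$ trees have $s^l\ne s$, and each of them gives $\langle e_l,v_1\rangle=0$. Thus the only solution is zero, at the special weights and hence on $\mathcal G_n$.

Since $\bar x_i\neq\pm\bar x_1$ for $i\ne1$, the claim follows in both cases.

**Step 2: many ties force a pattern.** We may assume $N\ge2$. Let $\Pi_j$ partition the indices by the value of $|\langle u_j,\bar x_i\rangle|$. Write $H$ for Shannon entropy. For an index set $A$ and $X$ uniform on $A$, put
$$e(A)=\frac1m\sum_jH(X\mid\Pi_j).$$
Choose $A$ with $|A|\ge2$ to maximize $\lambda=e(A)/\log|A|\in[0,1]$. A tied index lies in a block of size at least two, so
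$$\sum_j\big(1-|I(u_j)|/N\big)\le m\,e([N])/\log2\le\lambda m\log_2n.\tag{3}$$

For any partition $\mathcal P$ of $A$, maximality gives
$$\frac1m\sum_jH(X\mid\Pi_j,\mathcal P)=\sum_{B\in\mathcal P}\frac{|B|}{|A|}e(B)\le\lambda H(X\mid\mathcal P).$$
Subtracting this from $e(A)=\lambda H(X)$ yields $\frac1m\sum_jH(\mathcal P\mid\Pi_j)\ge\lambda H(\mathcal P)$.

The finest common coarsening of $\mathcal P$ and $\Pi_j|_A$ is a function of each of them. Its entropy is therefore at most their mutual information $H(\mathcal P)-H(\mathcal P\mid\Pi_j)$. So merging blocks along the ties of a uniformly random neuron multiplies the expected entropy by at most $1-\lambda$.

Start from singletons, which have entropy $\log|A|$. A partition with at least two blocks has entropy at least $(\log|A|)/|A|$. By Markov's inequality, the ties of $g$ independently drawn neurons fail to connect $A$ with probability at most $ne^{-\lambda g}$. By monotonicity, the same bound holds for a uniformly random set of $g$ neurons.

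Suppose $\lambda m\ge(4p+2)(1+\log2n)$, and put $g=\lfloor m/(4p+2)\rfloor$. Then $ne^{-\lambda g}\le1/2$. Draw $4p+2$ disjoint random sets of $g$ neurons. In some outcome at least $2p+1=2\bar p-1$ of them connect $A$, which contradicts Step 1. Hence (3) is at most $(4p+2)(1+\log2n)\log_2n\le\Lambda_n$. □

The next lemma applies the method of Ax (1971) to $\Phi$.

**Lemma B.3.** *Let $t_1,\dots,t_k$ be nonconstant analytic functions on a box, with $t_i\not\equiv\pm t_{i'}$ for $i\ne i'$. Define*
$$\eta_i=\frac{\mathrm d\varphi(t_i)}{\varphi(t_i)}+t_i\,\mathrm dt_i,\qquad \xi_i=\mathrm d\Phi(t_i)-\varphi(t_i)\,\mathrm dt_i-\Phi(t_i)\,\eta_i .$$
*Every $\iota_\partial$ kills these forms. Moreover, $\xi_1,\dots,\xi_k$ are $\mathcal M$-linearly independent modulo $\mathcal H=\operatorname{span}_{\mathcal M}\{\eta_i\}$.*

*Proof.* The first claim is the chain rule. Direct computation gives $\mathrm d\eta_i=0$ and $\mathrm d\xi_i=\eta_i\wedge\xi_i$. Hence all these forms are flat.

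Let $(\zeta_l)$ be a basis of $\mathcal H_0=\operatorname{span}_{\mathbb R}\{\eta_i\}$, and write $\eta_i=\sum_lq_{il}\zeta_l$ with real $q_{il}$. By flatness, it suffices to show that
$$\mathcal C=\Big\{c\in\mathbb R^k:\sum_ic_i\xi_i\in\mathcal H_0\Big\}$$
is zero. For $c\in\mathcal C$, applying $\mathrm d$ gives $\sum_l\zeta_l\wedge\sum_iq_{il}c_i\xi_i=0$. By Cartan's lemma each inner sum lies in $\mathcal H$, and by flatness it lies in $\mathcal H_0$. Thus $(q_{il}c_i)_i\in\mathcal C$ for each $l$.

Suppose $c\in\mathcal C$ is nonzero with minimal support, and say $c_1\ne0$. The vector $((q_{il}-q_{1l})c_i)_i\in\mathcal C$ has smaller support, so it vanishes. Therefore $\eta_i=\eta_1$ on the support of $c$.

For nonconstant analytic $v$, the functions $v$ and $e^{-v/2}$ are algebraically independent. Taking $v=t_1^2$ shows that $\eta_1\ne0$. Taking $v=t_i^2-t_1^2$ shows that $t_i^2=t_1^2+\kappa_i$ on the support, with constants $\kappa_i$. These constants are distinct by hypothesis.

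The form $\xi=\sum_ic_i\xi_i$ is closed, so $\eta_1\wedge\xi=0$. By flatness, $\xi=b\eta_1$ with $b\in\mathbb R$. Each $\mathrm dt_i$ on the support is a multiple of $\mathrm dt_1$, so this identity gives
$$\mathrm d\!\left(\frac{b+\sum_ic_i\Phi(t_i)}{\varphi(t_1)}\right)\in\mathcal M\,\mathrm dt_1 .$$
Consequently, for suitable signs,
$$r\mapsto e^{r/2}\Big(b+\sum_ic_i\Phi(\pm\sqrt{r+\kappa_i})\Big)$$
is an algebraic function of $r=t_1^2$ on an interval.

Continue this function along a complex loop that winds once around $-\kappa_1=0$ and around no other $-\kappa_i$. Only $\sqrt r$ changes sign. Subtracting the two branches shows that $e^{r/2}(2\Phi(\sqrt r)-1)$ is algebraic. This is impossible, because it grows exponentially. □

**Lemma B.4 (Codimension of One Neuron).** *Fix distinct inputs $x_1,\dots,x_N$, nonzero reals $\nu_i$, a linear map $\pi$ on $\mathbb R^{\bar p}$, and $I\subseteq[N]$. Put $\rho(I)=\operatorname{rank}\{\pi\bar x_i:i\in I\}$. Then*
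$$C(I)=\Big\{u:\ \sum_{i\le N}\nu_i\sigma'(\langle u,\bar x_i\rangle)\,\pi\bar x_i=0,\ \ I\subseteq I(u)\Big\}$$
*has codimension at least $\rho(I)$ in $\mathbb R^{\bar p}$.*

*Proof.* The set $C(I)$ is an analytic subset of an open set. It is therefore a countable union of analytic submanifolds parametrized by boxes. Take one of them, of dimension $s$. We may assume $s\ge1$. Regard $u$ and $t_i=\langle u,\bar x_i\rangle$ as functions on the box.

Let $I_0$ consist of the $i\in I$ with $t_i$ constant, and let $I_1=I\setminus I_0$. Group all nonconstant $t_i$ by equality up to sign. Since $\sigma'(-t)=1-\sigma'(t)$, the equation becomes
$$\sum_lb_l\,\sigma'(t_l)=\text{constant},$$
with one term per group and constant vectors $b_l$. Each $i\in I_1$ is alone in its group, so $\operatorname{rank}\{b_l\}\ge\rho(I_1)$.

From $\sigma'=\Phi+t\varphi$ we get $\mathrm d(\sigma'(t_l))=\xi_l+\sigma'(t_l)\eta_l+\sigma''(t_l)\,\mathrm dt_l$. Hence
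$$\sum_lb_l\,\sigma''(t_l)\,\mathrm dt_l=-\sum_lb_l\big(\xi_l+\sigma'(t_l)\eta_l\big).\tag{4}$$

Let $\mathcal A$ be the $\mathcal M$-span of the differentials of the coordinates of $u$. The indices in $I_0$ give $\dim\mathcal A\le\bar p-\rho(I_0)$. The contractions map $\mathcal A$ onto $\mathcal M^s$, because the parametrization is an immersion.

The components of (4) lie in $\mathcal A$ by its left side, and in the kernel of the contractions by its right side. By Lemma B.3 they span at least $\rho(I_1)$ dimensions. Thus $\rho(I_1)\le\bar p-\rho(I_0)-s$, and so $\bar p-s\ge\rho(I)$. □

## C. Proof of Main Results

### C.1. Proof of Section 3.1

#### C.1.1. Proof of Theorem 3.1

Let $k=n_0/2$, so that $k\bar p>d$. Suppose Assumption 2.3 holds for some $n\ge2k$. For $\mathbf w\in\mathcal U$, nonzero reals $\nu_1,\dots,\nu_k$, and distinct interior points $x_1,\dots,x_k$ of $\mathcal X$, define
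$$\Sigma(\mathbf w,\nu,x)=\Big(\mathbf w,\ \sum_i\nu_i\nabla h(\mathbf w;x_i)\Big).$$

Choose a small neighborhood $O$ of a point of maximal rank, on which the $x_i$ stay in disjoint balls. By the constant rank theorem, $\Sigma|_O$ is a submersion followed by an embedding. Its fibers have positive dimension, since $k\bar p>d$. Therefore
$$\mathcal D=\{(o,o')\in O^2:\ \Sigma(o)=\Sigma(o'),\ o\ne o'\}$$
is a nonempty manifold. Its tangent space is the full solution space of $D\Sigma(o)\dot o=D\Sigma(o')\dot o'$.

Each point of $\mathcal D$ gives a relation $G=\sum_i\nu_ih(\cdot\,;x_i)-\sum_i\nu_i'h(\cdot\,;x_i')$. Its signed measure $\sum_i\nu_i\delta_{x_i}-\sum_i\nu'_i\delta_{x'_i}$ is nonzero. Shrink $\mathcal D$ to an open subset on which the $2k$ gradients have constant rank.

For each coordinate vector $e\in\mathbb R^d$, Lemma B.1(a.) provides $\dot\nu,\dot\nu'$ with
$$\nabla^2G(\mathbf w)e+\sum_i\dot\nu_i\nabla h(\mathbf w;x_i)-\sum_i\dot\nu_i'\nabla h(\mathbf w;x_i')=0 .$$
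The minimum-norm solution is smooth on $\mathcal D$, because the rank is constant. It defines a vector field tangent to $\mathcal D$ that moves $\mathbf w$ with velocity $e$ and fixes all inputs.

Composing the $d$ flows, we find one set of at most $2k$ distinct inputs whose gradients are dependent for all $\mathbf w$ in an open set. By analyticity they are dependent for all $\mathbf w\in\mathbb R^d$. By Sard's theorem, the attainable output vectors on these inputs form a null set. This contradicts flexibility. □

#### C.1.2. Proof of Corollary 3.2

Write $d=m_1\bar p+d'$, where $m_1$ is the width of the first layer and $d'\ge2$. The same architecture with a scalar input has $d_1=2m_1+d'$ parameters. For $p\ge3$,
$$n_0=2m_1+2\lfloor d'/\bar p\rfloor+2\le d_1 .$$

At some parameter, the $d_1$ partial derivatives of the scalar-input network are linearly independent functions. Otherwise, take a point of the set in Lemma A.2 where their span has maximal dimension $r<d_1$, and choose $r$ inputs with independent gradients. Near that point, fixing these $r$ outputs fixes the whole function along a manifold of positive dimension. This contradicts Lemma A.2.

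Choose $n_0$ of these derivatives, $g_1,\dots,g_{n_0}$, and a point $s_0$ where their Wronskian is nonzero. Given any $n_0$ distinct inputs, choose $v$ such that the numbers $s_i=\langle v,x_i\rangle$ are distinct. As $\delta\to0$, the leading Taylor coefficient of $\det(g_l(s_0+\delta s_i))$ is a nonzero multiple of the Wronskian times a Vandermonde determinant. So the determinant is nonzero for small $\delta\ne0$.

The original network can simulate the scalar-input network applied to $s_0+\delta\langle v,x\rangle$. It therefore attains an open set of output vectors on the given inputs. Thus it is $n_0$-flexible, and Theorem 3.1 applies. □

### C.2. Proof of Section 3.2

Call $(u_j)\in\mathcal G_n$ *bad* if there are between $1$ and $n$ distinct inputs and nonzero reals $\nu_i$ with
$$\sum_i\nu_i\sigma'(\langle u_j,\bar x_i\rangle)\,\bar x_i=0\qquad\text{for all }j.\tag{5}$$
We show that the bad set has dimension less than $m\bar p$. Define $\psi(k)=k+\bar p\sum_{l\le k}1/l$, with $\psi(0)=0$. Since $\psi(n)<n+2p\log^2(2n)$, the hypothesis gives
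$$m-\Lambda_n>\psi(n).\tag{6}$$

**Step 1: a quotient in which the inputs are spread out.** Given (5), let $V$ be the span of the $\bar x_i$, and let $q=\dim V$. For a proper subspace $W\subset V$, let $N_W$ count the $\bar x_i$ outside $W$. Choose $W$ to minimize $\psi(N_W)/(q-\dim W)$, and call the minimum $\gamma$. Comparison with $W=0$ gives $\gamma\le\psi(n)/q$.

Keep only the $N=N_W\ge1$ inputs outside $W$. Let $\pi$ be the orthogonal projection onto $W^\perp$. Then (5) implies
$$\sum_{i\le N}\nu_i\sigma'(\langle u_j,\bar x_i\rangle)\,\pi\bar x_i=0\qquad\text{for all }j.\tag{7}$$

For $I\subseteq[N]$, compare $W$ with $W+\operatorname{span}\{\bar x_i:i\in I\}$. This gives
$$\psi(N-|I|)\ge\gamma\big(q-\dim W-\rho(I)\big)=\psi(N)-\gamma\rho(I),$$
which holds trivially if the larger subspace is $V$. Also, $\psi(N)-\psi(N-|I|)\ge|I|(1+\bar p/N)$. With $D=q(N+\bar p)$, we conclude that
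$$\rho(I)\ge\frac{|I|}{N}\cdot\frac{D}{\psi(n)}\qquad\text{for all }I\subseteq[N].\tag{8}$$

**Step 2: the dimension count.** There are finitely many possible values of $N$, $q$ and $r=\dim W$, so fix them. Consider all tuples $(W,V,(\nu_i,x_i)_{i\le N})$ with $W\subset V$, $\nu_i\ne0$, distinct $\bar x_i\in V$, and property (8). The vector $\nu_i\bar x_i\in V$ determines $(\nu_i,x_i)$. Hence these tuples form a semialgebraic set of dimension at most
$$q(\bar p-q)+r(q-r)+Nq\le D .$$

Fix one tuple. By Lemma B.2, the weights in $\mathcal G_n$ solving (7) lie in finitely many products $\prod_jC(I_j)$ with $\sum_j|I_j|/N\ge m-\Lambda_n$. By Lemma B.4, (8) and (6), each product has codimension at least
$$\sum_j\rho(I_j)\ge\frac{(m-\Lambda_n)D}{\psi(n)}>D .$$

All sets involved are definable. So the union over tuples has dimension less than $m\bar p$, and the same is true of its closure.

**Step 3: conclusion.** Remove the parameters for which some $a_j=0$, or $(u_j)\notin\mathcal G_n$, or $(u_j)$ lies in the closure of the bad set. The removed set is closed and null. Since $\partial h/\partial u_j=a_j\sigma'(\langle u_j,\bar x\rangle)\bar x$, every remaining parameter is $n$-regular. This proves (a.).

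For (b.), merge equal inputs of $S$. Then $F_S=c+\frac12\sum_i\lambda_ir_i^2$, where $c$ is a constant, $\lambda_i\ge1/n$, and $r_i$ is the residual against the mean label at the $i$-th distinct input. By (a.) and compactness, the Jacobian at these inputs has smallest singular value at least some $\kappa>0$ throughout the ball. Therefore
$$\|\nabla F_S\|^2\ge\kappa^2\sum_i\lambda_i^2r_i^2\ge\frac{2\kappa^2}{n}(F_S-c)\ge\frac{2\kappa^2}{n}\Big(F_S-\min_{\mathcal W}F_S\Big).$$
This proves Theorem 3.4. □

### C.3. Proof of Section 3.3

#### C.3.1. Proof of Theorem 3.7(a.)

Let $q$ be the largest power of two not exceeding $p$, and put
$$k=\lceil(1+2/q)m\rceil+\lceil\log_2(2m)\rceil .$$
Since $2/q\le\min\{4/p,1/2\}$, the hypotheses give $k\le n$ and $k\le2m-30p\log^2(4m)$. In particular,
$$k\le2(m-\Lambda_k)\qquad\text{and}\qquad\alpha(k)\le\lceil\log_2(2m)\rceil .$$

Choose $\mathbf w\in\mathcal U$ with all $a_j\ne0$ and $(u_j)\in\mathcal G_k$. On a $q$-dimensional open disc in $\mathcal X$, the vectors $\nabla h(\mathbf w;x)$ lie in a space of dimension $m(q+2)<q(k-\alpha(k))+\alpha(k)$. By Lemma A.1, some $k$ distinct inputs have dependent gradients. Let $G$ be a relation on a minimal dependent subset, of size $N\le k$.

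Apply Lemma B.4 with $\pi$ the identity and $I_j=I(u_j)$. Being untied is an open condition, so near $\mathbf w$ the zero set of $\nabla G$ lies in $\mathbb R^m\times\prod_jC(I_j)$. Distinct vectors $\bar x_i$ are never parallel. Hence, if $N\ge2$, this set has codimension at least
$$\sum_j\min\{|I_j|,2\}\ge2\sum_j\frac{|I_j|}N\ge2(m-\Lambda_k)\ge N .$$
If $N=1$, its codimension is at least $m\ge N$. Under Assumption 2.3, both cases contradict Lemma B.1(b.). □

#### C.3.2. Proof of Theorem 3.7(b.)

We construct a sample whose risk has a nondegenerate stationary point that is not a minimum. Fix an interior point $x_0$ of $\mathcal X$. We use inputs $x_i=x_0+(s_i,\delta z_i)$ for $i\le6m$, with $s_i\in\mathbb R$ and $z_i\in\mathbb R^{p-1}$. At $\delta=0$, the preactivation of neuron $j$ is an affine function $t_j(s)$. Choose $\mathbf w\in\mathcal U$ with all $a_j\ne0$, such that the slopes of the $t_j$ are nonzero and have distinct absolute values.

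**Step 1: a relation on a line.** The $6m$ functions
$$\sigma(t_j),\quad\sigma'(t_j),\quad s\sigma'(t_j),\quad\sigma''(t_j),\quad s\sigma''(t_j),\quad s^2\sigma''(t_j)$$
are linearly independent. Indeed, since $\sigma''=(2-t^2)\varphi$, a nontrivial combination for one $j$ equals $A\Phi+B\varphi$, with $A$ affine, $B$ polynomial and $(A,B)\ne0$. Its behavior at $\pm\infty$ shows that it is not affine. So its second derivative is a nonzero polynomial times $\varphi(t_j)$, and these decay at different rates for different $j$.

Choose the $s_i$ small and generic, so that three conditions hold:

- the $6m\times6m$ evaluation matrix is invertible;
- any $3m$ columns of the submatrix of the first three function types are independent;
- all $\sigma''(t_j(s_i))$ are nonzero.

A generic $\nu$ in the kernel of that submatrix has no zero entry. It also makes each quadratic form
$$Q_j(v)=\sum_i\nu_i\sigma''(t_j(s_i))\,v_i^2$$
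nondegenerate on the span of $\mathbf 1$ and $\mathbf s=(s_i)$.

**Step 2: leaving the line.** Let $K=\{v:\sum_i\nu_i\sigma'(t_j(s_i))v_i=0\text{ for all }j\}$. This space has codimension $m$ and contains $\mathbf 1$ and $\mathbf s$. Each $Q_j$ has rank at least $4m\ge\bar p$ on $K$. Choose the $p-1$ coordinate columns of $z$ generically in $K$. Then every $Q_j$ has an invertible Gram matrix on $\mathbf 1$, $\mathbf s$ and these columns.

With $t_{ij}=\langle u_j,\bar x_i\rangle$, consider the equations
$$\sum_i\nu_i\sigma(t_{ij})=0,\qquad\sum_i\nu_i\sigma'(t_{ij})\,(1,s_i,z_i)=0\qquad(j\le m).$$
They hold at $\delta=0$, where their derivative in $(\nu,z)$ is block triangular and surjective. By the implicit function theorem, they have a nearby solution for small $\delta\ne0$.

This solution gives a relation $G$ at $\mathbf w$. The $uu$ block of $\nabla^2G(\mathbf w)$ is invertible, and its other blocks vanish. The matrix $(\sigma(t_{ij}))$ has rank $m$.

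**Step 3: a stable saddle.** By (1), $\nabla^2F_{S_\tau}(\mathbf w)=M+\tau\nabla^2G(\mathbf w)$. Here $M\succeq0$ has rank at most $6m$ and a positive definite $aa$ block. The coefficient of $\tau^{m\bar p}$ in the determinant is therefore nonzero, so the Hessian is invertible for small $\tau\ne0$.

It cannot be positive semidefinite for both $\tau$ and $-\tau$. Otherwise $\nabla^2G(\mathbf w)$ would kill $\ker M$, although its rank is $m\bar p>6m$. So for one sign, $\mathbf w$ is a nondegenerate stationary point with a negative Hessian eigenvalue. Such a point persists for all nearby samples, and none of them admits $\mu_S>0$. □

#### C.3.3. Proof of Theorem 3.7(c.)

We use the classical switching construction of discrete tomography. Split the neurons into $k=\lfloor\log_3n\rfloor$ groups of size at most $p-1$. Choose $v_l\ne0$ orthogonal to the input weights of group $l$. Each coordinate of $\nabla h(\mathbf w;\cdot)$ is affine along some $v_l$. All coordinates are therefore annihilated by the convolution of the measures $\delta_{-v_l}-2\delta_0+\delta_{v_l}$, $l\le k$. This convolution is nonzero and has at most $3^k\le n$ atoms, so $\mathbf w$ is not $n$-regular. □
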